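# Lower Bounds for the Conjugate-Gradient-like Direction: Slow Damping Makes Every Starting Point a Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** CG-like-Adam multiplies the conjugate coefficient by $t^{-a}$ and, unlike its predecessor CoBA, admits exponents $a\le 1$. We determine how much speed this direction can supply on strongly convex quadratics with exact gradients and exact line search. For all five classical coefficients and every $a>0$, the worst-case rate equals that of steepest descent, $(\kappa-1)/(\kappa+1)$. For the Dai–Yuan coefficient with $a\le1$, this rate is attained from every starting point, with $\kappa$ taken over the eigenvalues present in the first gradient. We also find the second-order term and the exact rate for damping that decreases to a positive limit. The threshold $a=1$ is sharp. As a consequence, on an explicit instance CG-like-Adam is exponentially slower than the same algorithm without the conjugate term.

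## 1. Introduction

Adam [2] and AMSGrad [3] build their steps from gradients. The conjugate gradient (CG) method [4] adds to the gradient a multiple of the previous direction. On a quadratic with condition number $\kappa$, this lowers the iteration count from order $\kappa$ to order $\sqrt\kappa$. Several authors have therefore fed conjugate directions into Adam-type methods [1,5,6,7].

Their convergence proofs need a small conjugate coefficient. CoBA [5] multiplies it by a constant times $t^{-a}$ with $a>1$. CG-like-Adam, due to Tian, Xu, Zhang and Li [1], uses $t^{-a}$ with $a\ge\frac12$, so that the damping factors need not be summable. The analysis in [1] treats the conjugate term as an error, and its best bound, $O(\ln T/\sqrt T)$, is the one obtained without that term. Could a finer analysis show that the new range $a\le1$ retains some of the acceleration of CG? We study this question in the setting where that acceleration is classical: quadratics with exact line search.

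The closest earlier work concerns steepest descent. Akaike [8] proved that its gradients end up alternating between two directions; see also Forsythe [9]. Pronzato, Wynn and Zhigljavsky [10] and Huang et al. [11] extended this to families of stepsizes. Colbrook, Stepaniants and Townsend [12] recently resolved the corresponding conjecture for restarted CG. In Akaike's theory the limiting zigzag and its rate depend on the starting point, and the worst rate requires a balanced zigzag. The worst case of the Barzilai–Borwein method, determined by Yang and Yuan [13], is also attained on a balanced orbit, which is unstable.

For CG itself, Powell [14] showed that a wrong initial direction leads to termination or to merely linear convergence. Gilbert and Nocedal [15] proved global convergence for coefficients bounded in modulus by the Fletcher–Reeves value. Das Gupta et al. [16] bounded the worst-case rates of undamped nonlinear CG. To our knowledge, no published result gives the rate of the direction used in [1].

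Our proof follows Akaike's plan of finding a monotone quantity and then identifying the surviving eigenvalues. The memory of the iteration requires a new argument at both stages. The first uses a Lyapunov function that reduces to Akaike's when the conjugate term is absent. The second adapts the Christoffel–Darboux identity to gradients that are no longer orthogonal.

The contributions are the following.

(i) For the Dai–Yuan coefficient and every nonincreasing, nonsummable damping sequence in $(0,1)$, we find the exact rate from every starting point in every dimension. For $t^{-a}$ with $a\le1$ it is the worst rate of steepest descent. A slightly weaker statement holds for Hestenes–Stiefel and Hager–Zhang (Th. 3.1).

(ii) For $a<1$, these directions save only order $T^{1-a}$ of the first $T$ iterations relative to that rate (Th. 3.2). None of the five coefficients improves the worst-case rate for any $a>0$ (Th. 3.3).

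(iii) Planar examples show that (i) fails for $a>1$, and also for the Fletcher–Reeves and Polak–Ribière–Polyak coefficients as signed in [1] (Th. 4.1). They also separate CG-like-Adam from AMSGrad (Cor. 4.1).

All results use exact gradients, exact line search and no first-moment averaging. They do not settle the optimal stochastic rate.

## 2. Preliminaries

### 2.1. Notation

We use the Euclidean norm and inner product. Throughout,
$$f(x)=\tfrac12\langle x-x^*,A(x-x^*)\rangle,$$
where $A$ is symmetric positive definite. We write $g_t=\nabla f(x_t)$ and $y_t=g_t-g_{t-1}$.

An eigenvalue of $A$ is *active* if $g_1$ has a nonzero projection on its eigenspace. The smallest and largest active eigenvalues are $\mu$ and $L$, and $\kappa=L/\mu$. For almost every $x_1$, $\kappa$ is the condition number of $A$. The *rate* of a run is $\lim_T\|g_T\|^{1/T}$, and a terminating run has rate $0$.

### 2.2. Convergence Factors and Poincaré's Theorem

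**Convergence factors.** For $\omega\in[0,1]$ and $\kappa>1$, let $\rho(\omega,\kappa)$ be the unique solution in $(0,1)$ of
$$\frac{(1+\rho)(1+\omega\rho)}{(1-\rho)(1-\omega\rho)}=\kappa. \tag{1}$$
Then $\rho_0:=\rho(0,\kappa)=\frac{\kappa-1}{\kappa+1}$ is the Kantorovich factor of steepest descent, and $\rho(1,\kappa)=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$ is the Chebyshev factor of CG.

**Poincaré's theorem** [17, Ch. 8]. Let $p_{t+1}=B_tp_t-C_tp_{t-1}$ with $B_t\to B$ and $C_t\to C$. Suppose that the roots of $\zeta^2-B\zeta+C$ have different moduli. Then either $p_t=0$ for all large $t$, or $p_{t+1}/p_t$ converges to one of the roots.

### 2.3. Conjugate Coefficients

In the convention of [1], the five coefficients are
$$\gamma_t^{\rm HS}=\frac{\langle g_t,y_t\rangle}{\langle d_{t-1},y_t\rangle},\quad
\gamma_t^{\rm FR}=\frac{\|g_t\|^2}{\|g_{t-1}\|^2},\quad
\gamma_t^{\rm PRP}=\frac{\langle g_t,y_t\rangle}{\|g_{t-1}\|^2},\quad
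\gamma_t^{\rm DY}=\frac{\|g_t\|^2}{\langle d_{t-1},y_t\rangle},$$
$$\gamma_t^{\rm HZ}=\gamma_t^{\rm HS}-\lambda_{\rm HZ}\frac{\|y_t\|^2\langle g_t,d_{t-1}\rangle}{\langle d_{t-1},y_t\rangle^2},\qquad \lambda_{\rm HZ}>\tfrac14 .$$

## 3. The CG-like Iteration

### 3.1. Algorithm

Given damping factors $\theta_t$, set $d_1=g_1$ and
$$d_t=g_t-\theta_t\gamma_td_{t-1},\qquad x_{t+1}=x_t-\alpha_td_t,\qquad \alpha_t=\frac{\langle g_t,d_t\rangle}{\langle d_t,Ad_t\rangle}. \tag{2}$$
The run terminates if $g_t=0$.

CG-like-Adam uses this $d_t$ with $\theta_t=t^{-a}$. Starting from $m_0=v_0=\hat v_0=0$, it updates coordinatewise by
$$\begin{aligned}
m_t&=\beta_{1t}m_{t-1}+(1-\beta_{1t})d_t, & v_t&=\beta_2v_{t-1}+(1-\beta_2)d_t^2,\\
\hat v_t&=\max\Big\{\hat v_{t-1},\frac{v_t}{1-\beta_2^t}\Big\}, & x_{t+1}&=x_t-\frac{\alpha_tm_t}{(1-\beta_{11}^t)\sqrt{\hat v_t+\epsilon}} .
\end{aligned}\tag{3}$$
With $\beta_{1t}=0$ and exact line search, (3) coincides with (2) as long as the coordinates of $\hat v_t$ are equal. Section 4.2 gives instances where they stay equal forever.

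Exact line search gives $\langle g_t,d_{t-1}\rangle=0$ and $\langle g_t,d_t\rangle=\|g_t\|^2$. Hence $\langle d_{t-1},y_t\rangle=-\|g_{t-1}\|^2$, all five coefficients are well defined, and
$$d_t=g_t+\chi\,\theta_t\frac{\|g_t\|^2-\iota\langle g_t,g_{t-1}\rangle}{\|g_{t-1}\|^2}\,d_{t-1}, \tag{4}$$
with the following values.

| | DY | HS, HZ | FR | PRP |
|---|---|---|---|---|
| $\chi$ | $1$ | $1$ | $-1$ | $-1$ |
| $\iota$ | $0$ | $1$ | $0$ | $1$ |

Thus DY, HS and HZ give classical CG when $\theta_t\equiv1$, whereas FR and PRP enter with the opposite sign.

### 3.2. Assumptions and Convergence Analysis

**A1.** At least two eigenvalues are active. (Otherwise one step reaches $x^*$.)

**A2.** $1>\theta_2\ge\theta_3\ge\cdots>0$. The limit is denoted by $\theta$.

**A3.** $\sum_t\theta_t=\infty$. The coefficient is DY, or it is HS or HZ and $\theta<\frac12$.

Put $\bar\theta=\theta$ for DY, and $\bar\theta=\theta/(1-\theta)$ for HS and HZ.

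**Theorem 3.1.** *Under A1–A3, iteration (2) never terminates. There are active eigenvalues $\lambda_-<\lambda_+$ such that*
$$\lim_{t\to\infty}\frac{\|g_{t+1}\|}{\|g_t\|}=\rho:=\rho\Big(\bar\theta,\frac{\lambda_+}{\lambda_-}\Big),\qquad \lim_{t\to\infty}\alpha_t=\frac{2(1+\bar\theta\rho^2)}{\lambda_-+\lambda_+}.$$
*For DY, $(\lambda_-,\lambda_+)=(\mu,L)$ for every starting point. The same holds for HS and HZ if only two eigenvalues are active, or if $\theta_2<1/(1+\sqrt\kappa)$.*

*Proof.* See Appendix B. ∎

For DY with $\theta_t=t^{-a}$ and $0<a\le1$, the rate is therefore exactly $\rho_0$. The conjugate term tends to zero, but its accumulated effect steers every run to the slowest zigzag.

A positive limit does not restore the $\sqrt\kappa$ behavior either. By (1),
$$1-\rho(\bar\theta,\kappa)\le\frac{4}{(1-\bar\theta)\kappa},$$
so a rate $1-\Omega(\kappa^{-1/2})$ requires $1-\bar\theta=O(\kappa^{-1/2})$.

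**Theorem 3.2.** *Suppose A1 holds, the coefficient is DY, HS or HZ, and $\theta_t=t^{-a}$ with $0<a<1$. With $\rho$ as in Theorem 3.1,*
$$\ln\|g_T\|=T\ln\rho-\frac{1-\rho^2}{1-a}\,T^{1-a}+O\Big(\sum_{t=1}^Tt^{-2a}\Big).$$

*Proof.* See Appendix C. ∎

The implied constant depends on the run, and the remainder is bounded when $a>\frac12$. Since $1-\rho^2\le2\ln(1/\rho)$, the second term is worth at most $2T^{1-a}/(1-a)$ iterations.

**Theorem 3.3.** *Let $A$ have condition number $\kappa_A>1$ and let $\theta_t=t^{-a}$ with $a>0$. For each of the five coefficients, iteration (2) satisfies*
$$\lim_{T\to\infty}\ \sup_{x_1\ne x^*}\Big(\frac{\|g_T\|}{\|g_1\|}\Big)^{1/T}=\frac{\kappa_A-1}{\kappa_A+1}.$$

*Proof.* See Appendix D. ∎

## 4. Examples

In this section $A$ is a $2\times2$ matrix with eigenvalues $\mu<L$, and $\theta_t=t^{-a}$. Let $\psi_1$ be the angle between $g_1$ and the eigenvector of $\mu$. Steepest descent has rate $\Gamma(\psi_1)$ [10, Sec. 6], where
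$$\Gamma(\psi)^2=\frac{(L-\mu)^2\sin^22\psi}{4\mu L+(L-\mu)^2\sin^22\psi}. \tag{5}$$
This rate is below $\rho_0$ unless $g_1$ bisects the eigenvectors. Classical CG terminates in two steps. By Theorem 3.1, the DY, HS and HZ versions of (2) with $a\le1$ are slower than both methods from almost every starting point.

### 4.1. Comparing Exponents and Signs

**Theorem 4.1.**

(i) *Let $a>1$. For each of the five coefficients, every run has a rate in $[0,\rho_0]$, and all but countably many values in this interval occur.*

(ii) *Let $0<a\le1$ and use FR or PRP. Every run has rate $0$ or $\rho_0$. The rate is $0$ on a nonempty open set of starting points.*

*Proof.* See Appendix D. ∎

So the dependence on the starting point survives in CoBA's range $a>1$. For DY, HS and HZ it disappears in the range added by [1].

### 4.2. Comparing CG-like-Adam with AMSGrad

**Corollary 4.1.** *Let $\kappa>1$, $\delta>0$ and $a\in[\frac12,1]$. There are a quadratic on $\mathbb R^2$ with condition number $\kappa$ and a starting point with the following property. Run (3) with exact line search, $\beta_{1t}=0$, any $\beta_2\in(0,1)$ and any $\epsilon\ge0$. With DY, HS or HZ, the rate is $\frac{\kappa-1}{\kappa+1}$. With $\gamma_t\equiv0$, which is bias-corrected AMSGrad, the rate is at most $\delta$.*

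*Proof.* See Appendix E. ∎

## 5. Conclusion

On quadratics with exact line search, a conjugate coefficient damped by $t^{-a}$ does not improve the worst-case rate of steepest descent. With the Dai–Yuan coefficient and $a\le1$, it imposes that rate on every run. Three questions remain open: whether HS and HZ always select the extreme eigenvalues, how individual FR and PRP runs behave in higher dimensions, and what changes under first-moment averaging or a nonscalar preconditioner.

## Appendix A. Proof of Some Lemmas

Assumption A2 is in force throughout. All $g_t$ and $d_t$ lie in the span of the spectral projections of $g_1$. We restrict $A$ to this space, so that its eigenvalues are simple and active.

Put $P_t=\|g_t\|^2$, $w_t=d_t/P_t$ and $k_t=\langle w_t,Aw_t\rangle$. Let
$$\omega_t=\chi\theta_t\big(1-\iota\langle g_t,g_{t-1}\rangle/P_t\big),$$
with $\omega_1=0$ and $w_0=0$. By (2) and (4),
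$$w_t=\frac{g_t}{P_t}+\omega_tw_{t-1},\quad Aw_t=k_t(g_t-g_{t+1}),\quad \langle g_t,w_t\rangle=1,\quad\langle g_{t+1},w_t\rangle=0. \tag{A.1}$$
We use the scale-free quantities
$$r_t=\frac{P_{t+1}}{P_t},\qquad b_t=k_tP_t=\frac1{\alpha_t},\qquad c_t=r_tb_t,\qquad R_t=\frac{k_t}{\|w_t\|^2}\in[\mu,L],$$
$$Y_t=P_t\|w_{t-1}\|^2,\qquad h_t=-P_t\langle w_t,Aw_{t-1}\rangle,\qquad s_t=-\langle g_{t+1},Aw_t\rangle .$$

The unit vectors along $g_t$ and $w_t$ are $\hat g_t$ and $\hat w_t$. For $t\ge2$ the pair $(\hat w_{t-1},\hat g_t)$ is orthonormal. Let $\Pi_t$ be the orthogonal projector onto its span, and let $A_t$ be the compression of $A$ to that plane, written in this basis. Put $\eta_t=\|\Pi_t\hat g_{t+1}\|\le1$.

**Lemma 1.** *Until termination,*
$$k_t\langle g_{t+1},g_t\rangle=-\omega_th_t,\qquad \langle g_{t+1},w_{t-1}\rangle=h_t/b_t, \tag{A.2}$$
$$s_t=c_t+\omega_th_t,\qquad h_{t+1}=s_t-\omega_{t+1}c_t,\qquad \omega_{t+1}=\chi\theta_{t+1}(s_t/c_t)^\iota, \tag{A.3}$$
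$$c_t=R_tY_{t+1},\qquad b_t=R_t(1+\omega_t^2Y_t),\qquad Y_{t+1}=r_t(1+\omega_t^2Y_t), \tag{A.4}$$
*and, for $t\ge2$,*
$$\eta_t^2=\frac{h_t^2\,Y_{t+1}}{c_t^2\,Y_t},\qquad
A_t=\begin{pmatrix}R_{t-1}&-s_{t-1}/\sqrt{Y_t}\\-s_{t-1}/\sqrt{Y_t}&b_t+2\omega_th_t+\omega_t^2c_{t-1}\end{pmatrix}. \tag{A.5}$$

*Proof.* Since $g_t=P_t(w_t-\omega_tw_{t-1})$, we have $\langle g_t,Aw_t\rangle=b_t+\omega_th_t$. Pair $Aw_t=k_t(g_t-g_{t+1})$ with $g_t$, $w_{t-1}$ and $g_{t+1}$ in turn. This gives (A.2) and the formula for $s_t$.

Expanding $w_{t+1}$ gives the formula for $h_{t+1}$. The formula for $\omega_{t+1}$ follows from $s_t/c_t=1-\langle g_{t+1},g_t\rangle/P_{t+1}$. Equations (A.4) follow from $P_t\|w_t\|^2=1+\omega_t^2Y_t$.

By (A.2),
$$\|\Pi_tg_{t+1}\|^2=\frac{h_t^2}{b_t^2}P_t\Big(\frac1{Y_t}+\omega_t^2\Big).$$
Dividing by $P_{t+1}$ and using (A.4) gives $\eta_t^2$. The last entry of $A_t$ is $P_t\langle w_t-\omega_tw_{t-1},A(w_t-\omega_tw_{t-1})\rangle$, and the other entries come from the definitions. ∎

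**Lemma 2.** *Let $K=\kappa/(1-\theta_2)$ and $\xi_t=\|d_t-g_t\|/\|g_t\|=|\omega_t|\sqrt{Y_t}$. For all five coefficients and $t\ge2$, we have $\xi_t\le K\theta_t$ and $Y_t\le K^2$.*

*Proof.* Project $g_{t+1}=g_t-Aw_t/k_t$ onto $w_t^\perp$ and multiply by $\|w_t\|$. The first term on the right has norm $(P_t\|w_t\|^2-1)^{1/2}=\xi_t$, and the second has norm at most $\kappa$. Thus $\sqrt{Y_{t+1}}\le\xi_t+\kappa$.

If $\iota=1$, the bounds $|s_t|\le L\sqrt{Y_{t+1}}$ and $c_t\ge\mu Y_{t+1}$ give $\xi_{t+1}\le\theta_{t+1}\kappa$. In every case, therefore, $\xi_{t+1}\le\theta_{t+1}(\xi_t+\kappa)$. Since $\xi_1=0$, induction gives $\xi_t+\kappa\le K$. ∎

**Lemma 3.** *If A1 holds and $\chi=1$, the run never terminates, and $\omega_t,h_t,s_{t-1}>0$ for all $t\ge2$.*

*Proof.* By A1, $g_2\ne0$. Suppose $g_{t+1}\neq0$ and $\omega_th_t\ge0$, as is true for $t=1$. Then (A.3) gives $s_t\ge c_t>0$, $\omega_{t+1}>0$ and $h_{t+1}\ge(1-\theta_{t+1})c_t>0$. By (A.2), $\langle g_{t+2},w_t\rangle>0$, so $g_{t+2}\ne0$. ∎

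In the situation of Lemma 3, define for $t\ge2$
$$\sigma_t=\frac{h_t}{c_t},\qquad u_t=\frac{h_t}{c_{t-1}},\qquad \nu_t=u_t^\iota\sigma_t,\qquad \bar\theta_t=\frac{\theta_t}{1-\iota\theta_t}.$$
For either value of $\iota$, (A.3) gives
$$\omega_t=\bar\theta_tu_t^\iota,\qquad u_{t+1}=1-\theta_t+\theta_t\nu_t+(\theta_t-\theta_{t+1})(1+\iota\bar\theta_t\nu_t). \tag{A.6}$$
Equations (A.4) and (A.5) give
$$\eta_t^2=\sigma_t^2\,Y_{t+1}/Y_t,\qquad u_t\sigma_t=\eta_t^2\,R_t/R_{t-1}\le\kappa. \tag{A.7}$$
The proof of Lemma 3 shows that $u_t\ge1-\theta_2$. Hence $\sigma_t$ and $\nu_t$ are bounded above by (A.7), and $u_t$ is bounded above by (A.6).

The Lyapunov function is
$$\Phi_t=\ln h_t-\frac{1-\bar\theta_t}{2}\ln Y_t+\iota\bar\theta_t\ln u_t .$$
For steepest descent, $e^{2\Phi_t}=\|g_t\|^2/\|x_t-x_{t-1}\|^2$ is Akaike's monotone quantity.

**Lemma 4.** *Under A1–A3, $\Phi_t$ converges, $\eta_t\to1$ and $\sum_t\theta_t(\nu_t-1)^2<\infty$. For $t\ge2$, the sequences $Y_t,r_t,b_t,c_t,h_t,s_t,\sigma_t,u_t$ stay in a compact subset of $(0,\infty)$.*

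*Proof.* Since $\nu_t$ is bounded above, (A.6) and the strong concavity of the logarithm give a constant $c>0$ such that
$$\ln u_{t+1}-\theta_t\ln\nu_t\ \ge\ \frac{\theta_t(1-\theta_t)(\nu_t-1)^2}{2\max\{1,\nu_t\}^2}\ \ge\ c\,\theta_t(\nu_t-1)^2 .$$
We have
$$\frac{h_{t+1}}{h_t}=\frac{u_{t+1}}{\sigma_t},\qquad \frac12\ln\frac{Y_{t+1}}{Y_t}=\ln\frac{\eta_t}{\sigma_t},\qquad \bar\theta_t=(1+\iota\bar\theta_t)\theta_t .$$
Substitution yields the identity
$$\begin{aligned}\Phi_{t+1}-\Phi_t={}&(1+\iota\bar\theta_t)(\ln u_{t+1}-\theta_t\ln\nu_t)+(1-\bar\theta_t)\ln\frac1{\eta_t}\\&-(\bar\theta_t-\bar\theta_{t+1})\Big(\frac12\ln Y_{t+1}+\iota\ln u_{t+1}\Big).\end{aligned}$$
By Lemma 2, the last bracket is at most a constant $C$. Therefore
$$(\Phi_{t+1}-C\bar\theta_{t+1})-(\Phi_t-C\bar\theta_t)\ \ge\ c\,\theta_t(\nu_t-1)^2+(1-\bar\theta_t)\ln\frac1{\eta_t}. \tag{A.8}$$
As $\bar\theta_t\to\bar\theta<1$, both terms on the right are eventually nonnegative.

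On the other hand, $h_t=u_tR_{t-1}Y_t$ gives
$$\Phi_t=\frac{1+\bar\theta_t}2\ln Y_t+O(1),$$
which is bounded above. So $\Phi_t$ converges, both terms on the right of (A.8) are summable, and $\inf_{t\ge2}Y_t>0$. The remaining bounds follow from (A.3) and (A.4). ∎

**Lemma 5.** *Under A1–A3, the two eigenvalues of $A_t$ converge to eigenvalues $\lambda_-<\lambda_+$ of $A$.*

*Proof.* The ranges of $\Pi_t$ and $\Pi_{t+1}$ both contain $w_t$, and $g_{t+1}\perp w_t$. Hence $\|\Pi_{t+1}-\Pi_t\|=\sqrt{1-\eta_t^2}\to0$. By (A.1),
$$\|(I-\Pi_t)A\hat w_t\|=R_t\sqrt{Y_{t+1}}\sqrt{1-\eta_t^2}\to0.$$
These two facts also give $(I-\Pi_t)A\hat w_{t-1}\to0$. The identity
$$\sqrt{1+\xi_t^2}\;\hat w_t=\hat g_t+\xi_t\hat w_{t-1} \tag{A.9}$$
then gives $(I-\Pi_t)A\hat g_t\to0$. So $\|(I-\Pi_t)A\Pi_t\|\to0$, and the distance from each eigenvalue of $A_t$ to the spectrum of $A$ tends to zero.

The eigenvalues of $A_t$ are the nonzero eigenvalues of $\Pi_tA\Pi_t$, so their increments tend to zero by Weyl's inequality. Since the spectrum of $A$ is finite, they converge. Their difference is at least $2s_{t-1}/\sqrt{Y_t}$, which is bounded away from zero. ∎

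For an eigenvalue $\lambda$, let $p_t$ be the component of $g_t$ along its eigenvector, scaled so that $p_1=1$. By (A.1),
$$\begin{aligned}Ag_t/P_t&=k_t(g_t-g_{t+1})-\omega_tk_{t-1}(g_{t-1}-g_t),\\ \lambda p_t/P_t&=k_t(p_t-p_{t+1})-\omega_tk_{t-1}(p_{t-1}-p_t),\end{aligned}\tag{A.10}$$
where the last terms are absent for $t=1$. The next lemma limits how fast the extreme components can decay.

**Lemma 6.** *Suppose A1 holds, $\chi=1$, and $\omega_t<1$ for all $t$. Let $\lambda\in\{\mu,L\}$ and $X_t=k_tp_tp_{t+1}$. There is $c>0$ such that*
$$|X_t|\ge c\prod_{j=3}^t\omega_j^2\qquad(t\ge2).$$

*Proof.* Define $z_0=0$ and $z_t=p_tg_t/P_t+\omega_tz_{t-1}$. Multiply the first line of (A.10) by $p_t$ and the second by $g_t$, and subtract. Induction gives
$$(A-\lambda)z_t=k_t(p_{t+1}g_t-p_tg_{t+1}).$$
Let $D_t=\langle z_t,(A-\lambda)z_t\rangle$. Then $D_1=X_1$. For $t\ge2$, (A.2) and (A.3) give
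$$\begin{aligned}D_t-\omega_t^2D_{t-1}&=\frac{p_t}{P_t}\big\langle g_t,(A-\lambda)(z_t+\omega_tz_{t-1})\big\rangle\\
&=X_t-\omega_tX_{t-1}+\frac{p_t^2}{P_t}\,\omega_t(h_t-\omega_{t-1}h_{t-1})\\
&=X_t-\omega_tX_{t-1}+\omega_t(1-\omega_t)k_{t-1}p_t^2 .\end{aligned}$$
So $Z_t=X_t-D_t$ satisfies $Z_1=0$ and
$$Z_t=\omega_t^2Z_{t-1}+\omega_t(1-\omega_t)k_{t-1}\,p_t(p_{t-1}-p_t). \tag{A.11}$$

*Case $\lambda=L$.* Here $D_t\le0$, and $X_1=D_1<0$ by A1. If $X_{t-1}<0$ and $Z_{t-1}\le0$, the last term of (A.11) is negative. By induction, $X_t\le Z_t<\omega_t^2Z_{t-1}\le0$ for all $t\ge2$.

*Case $\lambda=\mu$.* Here $D_t\ge0$ and $X_1>0$, so $p_2>0$. Suppose $p_1,\dots,p_t>0$ and $Z_{t-1}\ge0$. The second line of (A.10) gives $p_1>p_2>\dots>p_t$, so the last term of (A.11) is positive. Thus $X_t\ge Z_t>\omega_t^2Z_{t-1}\ge0$. In particular $p_{t+1}>0$, and the induction continues.

In both cases the claim holds with $c=|Z_2|$. ∎

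## Appendix B. Proof of Theorem 3.1

Non-termination is Lemma 3. Let $\lambda_\pm$ be as in Lemma 5.

**Step 1: $\nu_t\to1$.** If $\theta>0$, this follows from Lemma 4.

Suppose $\theta=0$. Then $\omega_t\to0$ and $u_t\to1$ by (A.6). The diagonal entries of $A_t$ are $R_{t-1}$ and $R_t+o(1)$. Its off-diagonal entry is $-h_t/\sqrt{Y_t}+o(1)=-e^{\Phi_t}+o(1)$. Computing the gap between its eigenvalues gives
$$(R_t-R_{t-1})^2=(\lambda_+-\lambda_-)^2-4e^{2\Phi_t}+o(1).$$
Hence $|R_t-R_{t-1}|$ converges.

By (A.7), $\nu_t=R_t/R_{t-1}+o(1)$. Since $\sum\theta_t=\infty$, Lemma 4 gives $\liminf|\nu_t-1|=0$. So the limit of $|R_t-R_{t-1}|$ is zero, and $\nu_t\to1$.

**Step 2: the limits.** By Step 1, (A.6) and (A.7),
$$u_t\to1,\qquad\sigma_t\to1,\qquad\omega_t\to\bar\theta,\qquad Y_{t+1}/Y_t\to1.$$
Write $\simeq$ for equality up to $o(1)$. Then $h_t\simeq c_{t-1}\simeq r_tb_t$ and $s_{t-1}\simeq(1+\bar\theta)c_{t-1}$. By (A.4), $Y_t(1-\bar\theta^2r_t)\simeq r_t$, and so $R_{t-1}\simeq b_t(1-\bar\theta^2r_t)$. Substituting in (A.5),
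$$\operatorname{tr}A_t\simeq2b_t(1+\bar\theta r_t),\qquad \det A_t\simeq b_t^2(1-\bar\theta^2r_t)(1-r_t).$$

Let $(b,\rho)$ be a limit point of $(b_t,\sqrt{r_t})$. Since $R_{t-1}\ge\mu$, we have $1-\bar\theta^2\rho^2>0$. The determinant is positive, so $\rho<1$. Comparing sums and products gives
$$\lambda_\pm=b(1\pm\rho)(1\pm\bar\theta\rho). \tag{B.1}$$
These equations determine $(b,\rho)$ uniquely. This proves both limits in the theorem.

**Step 3: the eigenvalues.** If only two eigenvalues are active, there is nothing to prove. For DY, $\omega_t=\theta_t<1$. For HS and HZ, (A.3), (A.6) and (A.7) give $\omega_t\le\theta_2(1+\kappa\bar\theta_2)$, which is less than $1$ when $\theta_2<1/(1+\sqrt\kappa)$. So Lemma 6 applies in the remaining cases.

For any eigenvalue $\lambda$, (A.10) reads
$$p_{t+1}=B_tp_t-C_tp_{t-1},\qquad C_t=\omega_t\frac{k_{t-1}}{k_t},\qquad B_t=1+C_t-\frac\lambda{b_t}. \tag{B.2}$$
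Here $k_{t-1}/k_t=c_{t-1}/b_t\to\rho^2$. Thus $C_t\to\bar\theta\rho^2$ and $B_t\to B=1+\bar\theta\rho^2-\lambda/b$. By (B.1), $B=\mp(1+\bar\theta)\rho$ when $\lambda=\lambda_\pm$.

Suppose that $\lambda\in\{\mu,L\}$ lies outside $[\lambda_-,\lambda_+]$. Then $|B|>(1+\bar\theta)\rho$, so $\zeta^2-B\zeta+\bar\theta\rho^2$ has real roots $\zeta_\pm$ with $|\zeta_-|<\rho<|\zeta_+|$.

By Lemma 6, no $p_t$ vanishes. Since $|p_t|=O(\|g_t\|)$, Poincaré's theorem forces $p_{t+1}/p_t\to\zeta_-$. Then (B.2) gives $C_tp_{t-1}/p_t\to B-\zeta_-=\zeta_+$, that is,
$$\frac{p_t}{\omega_tp_{t-1}}\to\frac{\rho^2}{\zeta_+}.$$
Consequently
$$\frac{X_t}{\omega_t\omega_{t+1}X_{t-1}}=\frac{k_t}{k_{t-1}}\cdot\frac{p_{t+1}}{\omega_{t+1}p_t}\cdot\frac{p_t}{\omega_tp_{t-1}}\ \to\ \frac{\rho^2}{\zeta_+^2}<1.$$
As $\omega_{t+1}<1$, this implies $|X_t|=o\big(\prod_{j=3}^t\omega_j^2\big)$, contradicting Lemma 6. Hence $\lambda_-=\mu$ and $\lambda_+=L$. ∎

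## Appendix C. Proof of Theorem 3.2

Here $\bar\theta=0$, so $\lambda_\pm=b(1\pm\rho)$.

**Reduction to a plane.** Let $\lambda\ne\lambda_\pm$ be an eigenvalue. In (B.2), $C_t\to0$ and $|B|\ne\rho$.

- If $|B|<\rho$, the companion matrices of (B.2) converge to a matrix with spectral radius $|B|$. Hence $\limsup|p_t|^{1/t}<\rho$.
- If $|B|>\rho$, Poincaré's theorem and $|p_t|=O(\|g_t\|)$ give $|p_t|^{1/t}\to0$.

So the distance from $\hat g_t$ to the eigenplane of $\lambda_\pm$ decays exponentially. By (A.9) and $\xi_t\to0$, the same is true of $\hat w_t$. In particular, the eigenvalues of $A_t$ are $\lambda_\pm+O(\theta_t^2)$.

**A scalar recursion.** We have $\theta_{t-1}=\theta_t+O(\theta_t^2)$. By (A.6), $u_t=1+O(\theta_t)$ and $\omega_t=\theta_t+O(\theta_t^2)$. Write $R_t=b(1+e_t)$, so that $e_t\to0$.

The squared off-diagonal entry of $A_{t+1}$ is
$$s_t^2/Y_{t+1}=(\lambda_+-R_t)(R_t-\lambda_-)+O(\theta_t^2).$$
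Since $s_t=R_tY_{t+1}(1+\omega_t\sigma_t)$, this gives
$$Y_{t+1}(1+\omega_t\sigma_t)^2=\frac{\rho^2-e_t^2}{(1+e_t)^2}+O(\theta_t^2). \tag{C.1}$$
The trace of $A_t$ gives $R_{t-1}+R_t+2\theta_tR_{t-1}Y_t=2b+O(\theta_t^2)$. Using (C.1) at time $t-1$,
$$\begin{aligned}e_t+e_{t-1}&=-2\theta_t\frac{\rho^2-e_{t-1}^2}{1+e_{t-1}}+O(\theta_t^2)\\&=-2\rho^2\theta_t+(2\rho^2+o(1))\theta_te_{t-1}+O(\theta_t^2).\end{aligned} \tag{C.2}$$
So $\tilde e_t=e_t+\rho^2\theta_t$ satisfies
$$|\tilde e_t|\le(1-\rho^2\theta_t)|\tilde e_{t-1}|+C\theta_t^2$$
for large $t$.

Because $a<1$, we have $\theta_{t-1}/\theta_t=1+o(\theta_t)$. Hence $E_t=|\tilde e_t|/\theta_t$ eventually satisfies $E_t\le(1-\frac12\rho^2\theta_t)E_{t-1}+C\theta_t$, and is therefore bounded. Thus $e_t=O(\theta_t)$.

**Summation.** Now (C.1) gives $Y_t=\rho^2+O(\theta_t)$, and so
$$\sigma_t=\frac{u_tR_{t-1}Y_t}{R_tY_{t+1}}=1+O(\theta_t).$$
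By (A.4), (C.1) and (C.2),
$$\tfrac12\ln r_t=\ln\rho-e_t-\theta_t+O(\theta_t^2),\qquad e_t+e_{t-1}=-2\rho^2\theta_t+O(\theta_t^2).$$
Summing over $t<T$ yields
$$\ln\|g_T\|=T\ln\rho-(1-\rho^2)\sum_{t\le T}t^{-a}+O\Big(\sum_{t\le T}t^{-2a}\Big).$$
Finally, $\sum_{t\le T}t^{-a}=T^{1-a}/(1-a)+O(1)$. ∎

## Appendix D. Proof of Theorems 4.1 and 3.3

**The planar recursion.** Let $A=\operatorname{diag}(\mu,L)$ and $\theta_t=t^{-a}$. Let $n_t=(\cos\psi_t,\sin\psi_t)$ span the line of $d_t$, and let $n_t^\perp=(-\sin\psi_t,\cos\psi_t)$. Write $g_t=G_t(n_t+\tau_tn_t^\perp)$, so that $\tau_1=0$ and $w_t=n_t/G_t$. Define
$$U(\psi)=\frac{(L-\mu)\sin\psi\cos\psi}{\mu\cos^2\psi+L\sin^2\psi}.$$
Exact line search gives
$$y_{t+1}=-G_t\big(n_t+U(\psi_t)n_t^\perp\big),\qquad g_{t+1}=G_t\big(\tau_t-U(\psi_t)\big)n_t^\perp.$$
By (4), $d_{t+1}$ is parallel to $n_t^\perp+\tau_{t+1}n_t$, where
$$\tau_{t+1}=\chi\theta_{t+1}\big((1-\iota)\tau_t-U(\psi_t)\big),\qquad \psi_{t+1}=\psi_t+\frac\pi2-\arctan\tau_{t+1}. \tag{D.1}$$
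Moreover,
$$\|g_T\|=\|g_1\|\prod_{t<T}|F_t|,\qquad F_t=\frac{\tau_t-U(\psi_t)}{\sqrt{1+\tau_t^2}}. \tag{D.2}$$
We continue (D.1) after termination and set later gradients to zero. Then (D.2) remains true, and $\psi_t,\tau_t,F_t$ are real-analytic functions of $\psi_1\in\mathbb R$.

**No $F_t$ vanishes identically.** For $\chi=1$ this follows from Lemma 3. For $\chi=-1$, put $q_t=\tan\psi_t$. Then
$$U(\psi_t)=\frac{(L-\mu)q_t}{\mu+Lq_t^2},\qquad q_{t+1}=\frac{1+\tau_{t+1}q_t}{\tau_{t+1}-q_t},$$
so $\tau_t-U(\psi_t)$ is a rational function of $q_1$.

Evaluate it at the complex point $q_1=\mathrm i$. By induction, $q_t=\mathrm i$, $U=-\mathrm i$ and $\tau_t=-\mathrm i\tilde\tau_t$, where
$$\tilde\tau_1=0,\qquad\tilde\tau_{t+1}=\theta_{t+1}\big(1-(1-\iota)\tilde\tau_t\big)\in(0,1).$$
No denominator vanishes, and $\tau_t-U=\mathrm i(1-\tilde\tau_t)\ne0$. This proves the claim. In particular, only countably many $\psi_1$ give a terminating run.

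**The averaged dynamics.** Put $\phi_t=\psi_t-(t-1)\pi/2$. The following estimates are uniform in $\psi_1$. Since $U$ is bounded, $\tau_t=O(\theta_t)$, and so
$$\phi_{t+1}=\phi_t+\chi\theta_{t+1}U(\psi_t)+O(\theta_t^2).$$
Combining two steps gives
$$\phi_{t+2}=\phi_t+\chi\theta_t\big(W(\phi_t)+o(1)\big),\qquad |F_tF_{t+1}|=\Gamma(\phi_t)^2+O(\theta_t). \tag{D.3}$$
Here $\Gamma(\phi)^2=|U(\phi)U(\phi+\frac\pi2)|$ agrees with (5), and
$$W(\phi)=U(\phi)+U\big(\phi+\tfrac\pi2\big)=\frac{(L-\mu)^2\sin4\phi}{4\mu L+(L-\mu)^2\sin^22\phi}.$$
Both functions have period $\pi/2$.

Let $\delta_t=\operatorname{dist}(\phi_t,\frac\pi2\mathbb Z)$. If $\psi_1\in\frac\pi2\mathbb Z$, then $\phi_t=\psi_1$ for all $t$. If $\delta_t\to\pi/4$, then $|F_t|\to\rho_0$.

**Proof of Theorem 4.1(i).** For $a>1$, $\phi_t$ converges uniformly to a continuous function $\phi_\infty$ of $\psi_1$. This function fixes $0$ and $\pi/2$, so its range contains $[0,\pi/2]$. By (D.3), every nonterminating run has rate $\Gamma(\phi_\infty)$. The range of $\Gamma$ is $[0,\rho_0]$, and only countably many $\psi_1$ terminate, so the claim follows. Note also that some $\psi_1$ has $\delta_t\to\pi/4$. ∎

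**Proof of Theorem 4.1(ii).** Let $\chi=-1$ and $0<\varepsilon<\pi/12$. By (D.3) there are $T_\varepsilon$ and $c_\varepsilon>0$, independent of $\psi_1$, such that for $t\ge T_\varepsilon$:

- $|\phi_{t+2}-\phi_t|<\varepsilon$;
- $\delta_{t+2}\le\delta_t-c_\varepsilon\theta_t$ whenever $\varepsilon\le\delta_t\le\pi/4-\varepsilon$.

Suppose $\delta_t<\pi/4-\varepsilon$ at some time $t\ge T_\varepsilon$. This inequality then persists at times $t+2,t+4,\dots$, and the nearest multiple $j\pi/2$ does not change. Apply the two properties with arbitrarily small $\varepsilon$. Since $\sum_i\theta_{t+2i}=\infty$ and $\phi_{t+1}-\phi_t\to0$, we obtain $\phi_t\to j\pi/2$.

Hence every $\psi_1$ either belongs to one of the sets
$$\Omega_j=\{\psi_1:\phi_t\to j\pi/2\}$$
or has $\delta_t\to\pi/4$. The rate is $0$ in the first case. In the second case it is $\rho_0$, unless the run terminates.

The criterion above shows that each $\Omega_j$ is open, and $j\pi/2\in\Omega_j$. This proves (ii). The sets $\Omega_j$ are disjoint and $\mathbb R$ is connected, so again some $\psi_1$ has $\delta_t\to\pi/4$. ∎

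**Proof of Theorem 3.3.** In this proof, $\mu$, $L$, $\kappa$, $\rho_0$ and $K$ refer to the whole spectrum of $A$.

*Upper bound.* Exact line search does at least as well as the stepsize $2/(L+\mu)$. Writing $\|x\|_A^2=\langle x,Ax\rangle$, Lemma 2 gives
$$\|x_{t+1}-x^*\|_A\le(\rho_0+2K\theta_t)\|x_t-x^*\|_A .$$
This holds for every starting point, and $\theta_t\to0$. So the upper limit in the theorem is at most $\rho_0$.

*Lower bound.* Restrict to a plane spanned by eigenvectors of $\mu$ and $L$. If $\chi=1$ and $a\le1$, apply Theorem 3.1.

In the other cases, the proof of Theorem 4.1 provides an angle $\psi^*$ with $|F_t(\psi^*)|\to\rho_0$. Its run might terminate at an early step, so we perturb it. Fix $T_0$ such that $|F_t(\psi^*)|\ge\rho_0/2$ for $t\ge T_0$. The analytic function $\prod_{t<T_0}F_t$ is not identically zero. So there are $c>0$ and an integer $N\ge0$ with
$$\prod_{t<T_0}|F_t(\psi_1)|\ge c\,|\psi_1-\psi^*|^N$$
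for $\psi_1$ near $\psi^*$.

One step of (D.1) is $(1+C\theta_{t+1})$-Lipschitz in the norm $|\psi|+|\tau|$. Let
$$\Lambda_T=\exp\Big(C\sum_{t\le T}\theta_t\Big)=e^{o(T)},\qquad \psi_1=\psi^*+\frac1{T\Lambda_T}.$$
Then $|F_t(\psi_1)-F_t(\psi^*)|=O(1/T)$ uniformly for $t\le T$. By (D.2),
$$\frac{\|g_T\|}{\|g_1\|}\ge c\,(T\Lambda_T)^{-N}\big(1-O(1/T)\big)^T\prod_{T_0\le t<T}|F_t(\psi^*)|=\rho_0^T\,e^{o(T)} .$$
This matches the upper bound. ∎

## Appendix E. Proof of Corollary 4.1

Let $A$ have eigenvalues $1$ and $\kappa$, with the eigenvector of $1$ at a small angle $\psi\ne0$ from $(1,1)$. Choose $x_1$ so that $g_1=(1,1)$.

First run iteration (2), with DY, HS, HZ or $\gamma_t\equiv0$. By (D.2), $\|g_2\|=\sqrt2\,|U(\psi)|$. Since $f$ decreases, $\|g_t\|\le\sqrt\kappa\,\|g_2\|$ for $t\ge2$. Lemma 2, whose bound on $\xi_t$ is trivial when $\gamma_t\equiv0$, gives
$$\|d_t\|\le(1+K)\sqrt{2\kappa}\,|U(\psi)|\qquad(t\ge2).$$
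Choose $\psi$ so small that this bound is at most $1$ and $\Gamma(\psi)\le\delta$.

The vector $v_t/(1-\beta_2^t)$ is a weighted average of $d_1^2,\dots,d_t^2$. Its coordinates are therefore at most $1$, and both equal $1$ at $t=1$. So $\hat v_t=(1,1)$ for all $t$. By induction, (3) with $\beta_{1t}=0$ and exact line search produces the same points as (2).

Both eigenvalues are active, so Theorem 3.1 gives the rate $(\kappa-1)/(\kappa+1)$ for DY, HS and HZ. With $\gamma_t\equiv0$ the run is steepest descent, whose rate is $\Gamma(\psi)\le\delta$. ∎
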